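\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PI}{\textnormal{PI}}
\newcommand{\Quant}{\mathsf{Q}}
\newcommand{\Yhat}{\widehat{\mathcal{Y}}}
\newcommand{\Yt}{\widetilde{\mathcal{Y}}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\tR}{\widetilde{R}}

\title{A counting proof of coverage for discretized conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretized conformal prediction rounds the response to a grid, so that a prediction set can be computed from finitely many model fits. Chen, Chun, and Barber showed that two such algorithms retain their coverage, up to an explicit loss when the grid is chosen from the data. Their proof passes through an auxiliary vector of exchangeable residuals and two lemmas on sample quantiles. This paper proves the full theorem without these steps, by counting the failures of the algorithm itself. When each data point takes a turn as the test point, the failures that share a rounding function make up at most an $\alpha$ fraction of the turns, as one sees by looking at the failure with the smallest residual. The proof treats both algorithms at once and relies on no earlier result.
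\end{abstract}

\section{Introduction}
In this paper, we give a short proof that conformal prediction remains valid after the responses are rounded. The method, due to \citet{vovk2005} and studied for regression by \citet{lei2018}, turns any symmetric fitting algorithm into a prediction set that is valid for exchangeable data. It calls for one model fit per candidate response, which for a real response means infinitely many fits. \citet{chen2018} introduced two variants that need only one fit per point of a finite grid. Their main theorem bounds the coverage of both, even when the grid depends on the data.

Our contribution is a simpler proof of that theorem, with the same hypotheses and conclusion. It consists of one deterministic count followed by one average. The original proof is not long, and the devices we use are classical; we credit them in Section~\ref{sec:earlier}. The saving comes from applying them to the failures of the algorithm directly, which makes the intermediate results about residuals and quantiles unnecessary.

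\section{Background}
Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})\in\R^p\times\R$ be the data, with the last point serving as the test point, and fix $\alpha\in(0,1)$. The data are \emph{exchangeable} if reordering the points preserves their joint distribution. A function of the data is \emph{symmetric} if reordering the points preserves its value. Throughout, $\Alg$ is a fixed symmetric map from $n+1$ points to a fitted function $\R^p\to\R$. As usual, the events under discussion are assumed to be measurable.

We abbreviate $\textnormal{Quantile}_{(1-\alpha)(1+1/n)}\{r_1,\dots,r_n\}$ to $\Quant\{r_j\}_{j\le n}$. This is the smallest $t$ such that at least $(1-\alpha)(n+1)$ of the numbers $r_1,\dots,r_n$ are $\le t$, or $+\infty$ if there is no such $t$.

Without rounding, conformal prediction fits $\muhat_y=\Alg\big((X_1,Y_1),\dots,(X_n,Y_n),(X_{n+1},y)\big)$ for every real $y$, and returns
\[\PI=\Big\{y\in\R: |y-\muhat_y(X_{n+1})|\le \Quant\big\{|Y_j-\muhat_y(X_j)|\big\}_{j\le n}\Big\}.\]

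\begin{theorem}[\citet{vovk2005,lei2018}]\label{thm:conformal}
For exchangeable data, this set satisfies $\PP{Y_{n+1}\in\PI}\ge1-\alpha$.
\end{theorem}

We state this result only for comparison, and will not use it.

\subsection{Earlier proofs}\label{sec:earlier}
To analyze rounding, \citet{chen2018} compare the rounding function that is actually used with a reference function chosen symmetrically from all $n+1$ points. For each of their two algorithms, the argument has four steps.
\begin{itemize}
\item[(a)] Fit an auxiliary model using the reference function, and check that its residuals $\tR_1,\dots,\tR_{n+1}$ are exchangeable.
\item[(b)] Apply the lemma that one of $n+1$ exchangeable variables is at most their $(1-\alpha)$-quantile with probability at least $1-\alpha$.
\item[(c)] Apply the lemma that this event is equivalent to $\tR_{n+1}\le\Quant\{\tR_j\}_{j\le n}$.
\item[(d)] Return from the auxiliary model to the real one, on the event that the two rounding functions agree.
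\end{itemize}
The lemmas in (b) and (c) are standard, and are used there without proof. The auxiliary model is needed in this approach because the event in (d) is generally not symmetric, so the real residuals need not be exchangeable on it.

The textbook of \citet[Proposition 9.6]{angelopoulos2024} treats a fixed grid and a general symmetric score. In that setting the rounding can be absorbed into the score, and coverage becomes an instance of the general-score version of Theorem~\ref{thm:conformal}. This is the shortest earlier route that we know. However, it leaves the work of (a)--(c) inside the theorem being invoked, and a grid that depends on the data still calls for the auxiliary model and step (d).

\paragraph{Sources of our argument}
Bounding an error probability by counting leave-one-out errors is an old technique in learning theory; see \citet{haussler1994}. In conformal prediction it is common to count the ``strange'' points of an array of residuals, show that the array is exchangeable, and then relate strangeness to noncoverage \cite{vovk2005,barber2021,barber2023}. A related deterministic inequality appears in \citet{harrison2012}. Our closest precedent is the analysis of the jackknife-minmax method by \citet{barber2021}, from which we take the idea of examining the strange point with the smallest residual. Recently, \citet{bhattacharyya2026} extended the tournament count of that paper to a different rounding procedure, with coverage $1-2\alpha$.

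\section{Main results}
We first recall the two algorithms of \citet{chen2018}, and then state and prove their guarantee.

\subsection{Conformal prediction with discretized data}\label{sec:alg1}
The first algorithm uses rounded responses both to fit models and to measure their errors.
\begin{itemize}
\item[(1)] Choose a finite grid $\Yhat\subset\R$ and a rounding function $\dhat:\R\to\Yhat$. These may be arbitrary functions of the data, with no symmetry required.
\item[(2)] For each $g\in\Yhat$, fit
$\muhat_g=\Alg\big((X_1,\dhat(Y_1)),\dots,(X_n,\dhat(Y_n)),(X_{n+1},g)\big)$.
\item[(3)] For each $g\in\Yhat$, set $Q_g=\Quant\big\{|\dhat(Y_j)-\muhat_g(X_j)|\big\}_{j\le n}$.
\item[(4)] Return $\PI=\big\{y\in\R:|\dhat(y)-\muhat_{\dhat(y)}(X_{n+1})|\le Q_{\dhat(y)}\big\}$.
\end{itemize}

\subsection{Conformal prediction with a discretized model}\label{sec:alg2}
The second algorithm keeps steps (1) and (2), but measures errors against the original responses.
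\begin{itemize}
\item[(3)] For each $g\in\Yhat$, set $Q_g=\Quant\big\{|Y_j-\muhat_g(X_j)|\big\}_{j\le n}$.
\item[(4)] Return $\PI=\big\{y\in\R:|y-\muhat_{\dhat(y)}(X_{n+1})|\le Q_{\dhat(y)}\big\}$.
\end{itemize}

\subsection{Coverage guarantee}

\begin{theorem}[{\citet[Theorem 2]{chen2018}}]\label{thm:rounding}
Suppose that $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are exchangeable. Let the finite set $\Yt\subset\R$ and the map $\dt:\R\to\Yt$ be any symmetric functions of these $n+1$ points. Then, for each of the algorithms in Sections~\ref{sec:alg1} and~\ref{sec:alg2},
\[\PP{Y_{n+1}\in\PI}\ge1-\alpha-\PP{(\Yhat,\dhat)\ne(\Yt,\dt)}.\]
\end{theorem}

Two cases singled out in \cite{chen2018} illustrate the last term.
\begin{itemize}
\item A pair $(\Yhat,\dhat)$ fixed in advance can serve as its own reference, giving coverage at least $1-\alpha$.
\item If $(\Yhat,\dhat)$ is determined by the smallest and largest training responses, define $(\Yt,\dt)$ in the same way from all $n+1$ responses. The pairs can differ only if $Y_{n+1}$ is the unique minimum or the unique maximum, so coverage is at least $1-\alpha-\frac2{n+1}$.
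\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
In step (4), whether $Y_{n+1}$ is covered is decided by the single model
\[\muhat=\Alg\big((X_1,\dhat(Y_1)),\dots,(X_{n+1},\dhat(Y_{n+1}))\big).\]
By the residual of point $j$ we mean $|\dhat(Y_j)-\muhat(X_j)|$ for the first algorithm, and $|Y_j-\muhat(X_j)|$ for the second. By the definition of $\Quant$,
\begin{equation}\label{eqn:miss}
\text{if the test point is not covered, its residual exceeds at least $(1-\alpha)(n+1)$ others.}\tag{$*$}
\end{equation}

For $i=1,\dots,n+1$, let \emph{run $i$} be the whole algorithm, including step (1), applied with points $i$ and $n+1$ swapped. Swapping does not change $(\Yt,\dt)$. Let
\[B=\big\{i:\text{run $i$ chooses $(\Yt,\dt)$ and does not cover $Y_i$}\big\}.\]
The runs in $B$ all round with $\dt$, and $\Alg$ ignores order, so they agree on the residual of every point. If $B$ is nonempty, take a member with the smallest residual. By \eqref{eqn:miss}, at least $(1-\alpha)(n+1)$ points have strictly smaller residuals, and these points lie outside $B$. Hence $|B|\le\alpha(n+1)$ always.

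The event $\{i\in B\}$ is the event $\{n+1\in B\}$ evaluated on the swapped data, so by exchangeability its probability does not depend on $i$. Therefore
\[\PP{Y_{n+1}\notin\PI,\ (\Yhat,\dhat)=(\Yt,\dt)}=\PP{n+1\in B}=\frac{\EE{|B|}}{n+1}\le\alpha,\]
and so $\PP{Y_{n+1}\notin\PI}\le\alpha+\PP{(\Yhat,\dhat)\ne(\Yt,\dt)}$.
\end{proof}

In terms of Section~\ref{sec:earlier}, the choice of a smallest member of $B$ replaces both lemmas (b) and (c). No quantile of $n+1$ values is formed, and ties need no separate treatment. Step (a) is gone, since we make no claim about the distribution of any residuals. Of step (d), only the last line remains. The proof also never uses the finiteness of the grid, so taking both rounding functions to be the identity proves Theorem~\ref{thm:conformal} as well.

\subsection{Other ways to round}
The proof above is complete. We close with some further settings that the same count handles.

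\paragraph{Randomly chosen grids}
Suppose that $(\Yhat,\dhat)$ depends on randomness beyond the data. Whenever it equals $(\Yt,\dt)$, the output is that of the rule which always chooses $(\Yt,\dt)$. Our proof applies to that rule and shows that it fails with probability at most $\alpha$, so Theorem~\ref{thm:rounding} still holds.

\paragraph{Randomized rounding}
\citet{chen2018} remark, without giving details, that each response may also be rounded at random. To prove this, let $U_1,\dots,U_{n+1}$ be i.i.d.\ uniform on $[0,1]$ and independent of the data, and let $\dhat$ and $\dt$ be defined on $\R\times[0,1]$. Round each $Y_j$ to $\dhat(Y_j,U_j)$, and each candidate $y$ to $\dhat(y,U_{n+1})$. The triples $(X_j,Y_j,U_j)$ are exchangeable, and the proof applies unchanged when the runs swap triples.

\paragraph{Grids with no good reference}
Return to the algorithms of Sections~\ref{sec:alg1} and~\ref{sec:alg2}, and let $w_d$ be the fraction of the $n+1$ runs that choose the rounding function $d$. Our bound on $|B|$ used only that the runs in $B$ fail and share a rounding function. Thus at most $(n+1)\min\{\alpha,w_d\}$ runs choose $d$ and fail. Summing over the finitely many functions that occur, and averaging as before, gives
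\[\PP{Y_{n+1}\notin\PI}\le\EE{\sum_d\min\{\alpha,w_d\}}.\]
For example, let $n$ be odd, and round to the nearest point of a fixed grid translated by the training median. Deleting one of $n+1$ responses leaves at most two possible medians, so coverage is at least $1-2\alpha$. If the responses are almost surely distinct, each of these medians occurs in half of the runs. Any reference pair then agrees with at most half of the runs, and the lower bound in Theorem~\ref{thm:rounding} is at most $\frac12-\alpha$.

\section{Summary}
We have derived the coverage theorem of \citet{chen2018} from one deterministic fact: of the $n+1$ choices of test point, at most $\alpha(n+1)$ can fail under any one rounding function. Exchangeability enters once, to turn this count into a probability. The resulting proof is self-contained and is the same for discretized data and for a discretized model.

\end{document}
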